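# The Sample Size for Mining Sequential Patterns in Database Graphs

Claude

*Autonomous unpublished manuscript*

### A Short Proof from First Principles

**Abstract.** A database graph stores a transaction database at each vertex, and its paths generate far more transaction sequences than can be listed. Lei, Chu and Wang proposed to estimate all pattern frequencies from a weighted sample of these sequences, and their main theorem bounds the sample size that suffices. We prove this theorem, for the same estimator and with the same constants, by one product formula and one use of Markov's inequality. The proof quotes no concentration inequality and needs no preliminary computation of a mean or a variance. Two points in the original statement need correction, namely the rule for drawing a uniform path and the range of the error parameter. A small change in the last step also replaces the number of items in the bound by the size of the largest transaction.

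**Keywords** Database Graph · Sequential Pattern Mining · Sample Complexity

## 1 Introduction

In a social network each user has a collection of posts, and in a citation network each paper has a collection of topics. Lei, Chu and Wang (2018), cited below as [LCW], model such data as a *database graph*. Choosing one transaction at each vertex of a path gives a transaction sequence, and the task is to find the $k$ patterns that occur in the most sequences.

Their method draws a uniform path of length $l$, draws one transaction at each of its vertices, and weights the result by the number of sequences on that path. Their main theorem [LCW, Theorems 6–8] says that

$$m\ \ge\ \frac{12}{\varepsilon^2a}\ln\frac{2|Q_l|}{\delta}$$

draws estimate every frequency to within $\varepsilon/2$, with probability at least $1-\delta$. Here $Q_l$ is the set of patterns, and $a$ is the ratio of the average path weight to the largest one. This paper makes three contributions.

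First, we give a short, self-contained proof. The probability of drawing a sequence is inversely proportional to its weight. Because of this cancellation, the exponential moment of the estimator is bounded directly by the frequency of the pattern. One fixed exponent then serves all patterns and both directions of error.

Second, we make the statement precise. The theorem is about uniformly drawn paths, but the rule given in [LCW] does not produce them on every graph, so we supply one that does. The theorem also fails for very large $\varepsilon$. We prove it for $0<\varepsilon\le3$, which covers every meaningful tolerance because frequencies lie in $[0,1]$.

Last, we show that the same calculation allows $|Q_l|$ to be replaced by the sum of the pattern frequencies.

Section 2 discusses earlier work. Section 3 defines the problem and records a short hardness proof, which is not used later. Section 4 proves the main theorem, and Section 5 concludes.

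## 2 Related Work

### 2.1 Sequential Pattern Mining

The subject goes back to Agrawal and Srikant (1995). Campagna and Pagh (2010) mined frequent label sequences on the paths of an acyclic graph, using path counts to guide their sampling. Our path sampler uses the same counting idea. Database graphs were introduced in [LCW]. Theorem numbers refer to that arXiv paper, and we have not compared the text of the journal version (Lei et al., 2020).

### 2.2 Sampling Methods

Toivonen (1996) analysed sampling for frequent itemsets with Chernoff bounds. The proof in [LCW] follows that model. It establishes unbiasedness, applies a multiplicative Chernoff bound to triply indexed variables, converts relative to absolute error, and takes a union bound. Two of these steps need repair:

- The variables belonging to one draw exclude one another, so they are not independent.
- The quoted bound $2e^{-\eta^2\mu/3}$ fails for large relative deviations $\eta$. It is applied with $\eta=\varepsilon/f(s)$, which is large for a rare pattern $s$.

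The standard correct route is to compute the mean, bound the variance and apply Bernstein's inequality, as Cortes, Mansour and Mohri (2010) do for general importance weights. Written out in full, that route also includes the proof of Bernstein's inequality, with its choice of exponent depending on the variance. Our proof replaces these steps by the single formula (4).

The tools we use are classical. Exponential moments are due to Bernstein (1924) and Chernoff (1952). The estimate $e^x\le1+x+(e-2)x^2$ is familiar from Monte Carlo analysis, for example in Dagum, Karp, Luby and Ross (2000), and their argument is the closest in technique to ours. What we offer is a shorter derivation for this estimator, not a new concentration method.

For unweighted samples of itemsets, bounds governed by transaction size are due to Chakaravarthy, Pandit and Sabharwal (2009) and to Riondato and Upfal (2012). Pellegrina and Vandin (2021) bound a sample size through the sum of the quantities being estimated, in their case betweenness centralities. Theorem 5 is a bound of that kind.

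## 3 Problem Definition and Hardness

### 3.1 Problem Definition

Let $I$ be a finite set of items. A *transaction* is a subset of $I$ with a unique identifier. A *database graph* is a finite directed graph $G=(V,E)$ in which each vertex $v$ carries a nonempty finite set $\mathcal T_v$ of transactions.

Fix $l\ge1$. Let $P_l$ be the set of simple directed paths with $l$ edges, and assume that it is nonempty. A path $p=\langle v_1,\dots,v_{l+1}\rangle$ *supports* the sequences $t=\langle T_1,\dots,T_{l+1}\rangle$ with $T_q\in\mathcal T_{v_q}$. Their number is $M(p)=\prod_q|\mathcal T_{v_q}|$. Since identifiers are unique, $t$ determines $p$, and we write $M(t)=M(p)$. Let $D_l$ be the set of all supported sequences, and put

$$M^*=\max_{p\in P_l}M(p),\qquad a=\frac{1}{|P_l|M^*}\sum_{p\in P_l}M(p)=\frac{|D_l|}{|P_l|M^*}.$$

A *pattern* is a sequence $s=\langle X_1,\dots,X_{l+1}\rangle$ of subsets of $I$. The set $Q_l$ of patterns has at most $2^{|I|(l+1)}$ elements. We write $s\subseteq t$ if $X_q\subseteq T_q$ for every $q$. The *frequency* of $s$ is

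$$f(s)=\frac{|\{t\in D_l: s\subseteq t\}|}{|D_l|}.$$

The top-$k$ problem asks for $k$ patterns of largest frequency.

### 3.2 Hardness of the Problem

The reason for sampling given in [LCW, Theorems 1–2] is #P-hardness. The reduction of Gunopulos et al. (2003) for itemsets gives this directly, already on a single edge. We use the result of Provan and Ball (1983) that counting the vertex covers of a graph is #P-complete.

**Theorem 1.** *For $l=1$, it is #P-hard to count the patterns whose frequency exceeds a given $\alpha>0$. It is also #P-hard, under Turing reductions, to find a $k$-th most frequent pattern when $k$ is given in binary.*

*Proof.* Let $H$ be an undirected graph with vertex set $J$ and $n\ge1$ edges. Let $G$ be a single edge $(u,v)$. Give $u$ the transaction $J\setminus e$ for each edge $e$ of $H$, and give $v$ the one transaction $\{*\}$, where $*\notin J$.

A pattern $\langle X,Y\rangle$ has frequency above $1/(2n)$ exactly when its frequency is positive. This happens exactly when $Y\subseteq\{*\}$ and $X$ is a subset of $J$ that misses some edge of $H$. The number of such patterns is $2(2^{|J|}-c)$, where $c$ counts the vertex covers of $H$. This number is also the largest $k$ for which a $k$-th most frequent pattern has positive frequency, so binary search finds it. ∎

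## 4 The Sampling-based Method

We describe the sampler and the estimator, and then bound the sample size.

### 4.1 The Two-step Sampling Framework

One *draw* consists of two steps.

1. Choose a path uniformly from $P_l$.
2. At each of its vertices $v$, independently choose a uniform transaction from $\mathcal T_v$.

A sequence $t\in D_l$ is therefore drawn with probability

$$\pi(t)=\frac1{|P_l|\,M(t)}.\tag{1}$$

The sample consists of $m$ independent draws $t_1,\dots,t_m$. Like the analysis in [LCW], ours uses nothing about the sampler beyond (1) and independence.

For step 1, [LCW] weights a vertex by the number $d_j(v)$ of vertices at distance $j$ from it. This is not uniform in general. With edges $1\to2$, $2\to3$, $1\to3$, $4\to5$, $5\to6$ and $l=2$, we have $d_2(1)=0$, so one of the two paths is never drawn.

The remedy is to count walks. Put $c_0(v)=1$ and $c_j(v)=\sum_{(v,u)\in E}c_{j-1}(u)$. Choose $v_1$ with probability proportional to $c_l(v_1)$. For $q=1,\dots,l$, choose an out-neighbour $v_{q+1}$ of $v_q$ with probability proportional to $c_{l-q}(v_{q+1})$. If a vertex is repeated, start again.

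**Lemma 2.** *This procedure returns a uniform element of $P_l$.*

*Proof.* One attempt produces any given walk with $l$ edges with probability

$$\frac{c_l(v_1)}{\sum_vc_l(v)}\prod_{q=1}^{l}\frac{c_{l-q}(v_{q+1})}{c_{l-q+1}(v_q)}=\frac1{\sum_vc_l(v)}.$$

Conditioning on the walk being simple preserves uniformity. ∎

The expected number of attempts is $\sum_vc_l(v)/|P_l|$, which equals 1 on acyclic graphs. On rooted trees $c_j=d_j$, and the procedure is the rule of [LCW].

### 4.2 The Pattern Frequency Estimator

The estimator of [LCW, Equation 5] is

$$\hat f(s)=\frac{|P_l|}{m\,|D_l|}\sum_{h:\,s\subseteq t_h}M(t_h).$$

In terms of the normalised weight $z(t)=M(t)/M^*\in(0,1]$, this definition and (1) read

$$am\,\hat f(s)=\sum_{h:\,s\subseteq t_h}z(t_h),\qquad \pi(t)=\frac{a}{|D_l|\,z(t)}.\tag{2}$$

### 4.3 Bounding the Sample Size

**Theorem 3 (main theorem).** *For every set $Q\subseteq Q_l$ and every $0<\varepsilon\le3$,*

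$$\mathbb P\Big(\exists s\in Q:\ |\hat f(s)-f(s)|\ge\frac\varepsilon2\Big)\le2|Q|\,e^{-am\varepsilon^2/12}.$$

*Proof.* Let $\lambda=\pm\varepsilon/3$. For $|x|\le1$ the exponential series gives $e^x-1\le x+\frac34x^2$, because $\sum_{j\ge2}1/j!<\frac34$. Hence

$$\frac{e^{\lambda z}-1}{z}\le\lambda+\frac{\varepsilon^2}{12}\qquad(0<z\le1).\tag{3}$$

By independence, (2), (3) and $1+x\le e^x$,

$$\mathbb E\,e^{\lambda am\hat f(s)}=\Bigg(1+\frac a{|D_l|}\sum_{t\supseteq s}\frac{e^{\lambda z(t)}-1}{z(t)}\Bigg)^{m}\le e^{\,amf(s)\,(\lambda+\varepsilon^2/12)}.\tag{4}$$

Put $y=e^{am\varepsilon^2/12}$ and $r_s=e^{am\varepsilon(\hat f(s)-f(s))/3}$. For the two signs of $\lambda$, (4) says that $r_s$ and $1/r_s$ each have expectation at most $y^{f(s)}\le y$. So

$$\Phi=\sum_{s\in Q}\Big(r_s+\frac1{r_s}\Big)$$

has expectation at most $2|Q|y$. An error of at least $\varepsilon/2$ on any $s\in Q$ forces $\Phi\ge y^2$. By Markov's inequality, this has probability at most $2|Q|/y$. ∎

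The three forms of the guarantee, Theorems 6, 7 and 8 of [LCW], follow by substitution.

**Corollary 4.** *Let $0<\varepsilon\le3$ and $0<\delta<1$.*

*(a) For every pattern $s$ and $0<\eta\le3/2$, we have $\mathbb P(|\hat f(s)-f(s)|\ge\eta)\le2e^{-am\eta^2/3}$.*

*(b) If $m\ge\frac{12}{\varepsilon^2a}\ln\frac{2|Q_l|}\delta$, then with probability at least $1-\delta$ every $s\in Q_l$ satisfies $|\hat f(s)-f(s)|<\varepsilon/2$.*

*(c) The same conclusion holds if $m\ge\frac{12|I|(l+1)+12}{\varepsilon^2a}\ln\frac2\delta$.*

*Proof.* For (a), take $Q=\{s\}$ and $\varepsilon=2\eta$. For (b), take $Q=Q_l$. For (c), use $2|Q_l|/\delta\le(2/\delta)^{|I|(l+1)+1}$ in (b). ∎

**Remark (the range of $\varepsilon$).** No upper limit on $\varepsilon$ is printed in [LCW], but one is necessary. Take $l=1$ and 101 disjoint edges, with every transaction equal to $\{i\}$. Put 100 transactions at each end of one edge, and one transaction at every other vertex. Then $a=1/100$. For $\varepsilon=198$ and $\delta=1/200$, both (b) and (c) would allow $m=1$. Yet with probability $1/101>\delta$, the pattern $\langle\{i\},\{i\}\rangle$, of frequency 1, receives the estimate 100.

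For the clipped estimator $\min(\hat f,1)$, Theorem 3 holds for all $\varepsilon>0$. Indeed, clipping never increases the error, and it makes an error above 1 impossible.

Subtracting the trivial lower bound $2|Q|$ from $\Phi$ before applying Markov's inequality gives more.

**Theorem 5.** *In Corollary 4(b), $|Q_l|$ may be replaced by any $R\ge\max\{1,\sum_{s\in Q_l}f(s)\}$. In Corollary 4(c), $|I|$ may be replaced by the largest number $w$ of items in a transaction.*

*Proof.* Keep the notation of the proof of Theorem 3, with $Q=Q_l$. The assumption on $m$ is now $y\ge2R/\delta$, so $y\ge2$. Every term of $\Psi=\sum_s(r_s+1/r_s-2)$ is nonnegative. By convexity, $y^{f(s)}-1\le f(s)(y-1)$, and hence $\mathbb E\Psi\le2R(y-1)$. An error of at least $\varepsilon/2$ forces $\Psi\ge y^2-2\ge y(y-1)$. This has probability at most $2R/y\le\delta$.

Finally, $\sum_sf(s)$ is the average number of patterns contained in a sequence of $D_l$. So we may take $R=2^{w(l+1)}$ and argue as in Corollary 4(c). ∎

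On the event in Corollary 4(b), ranking by $\hat f$ solves the top-$k$ problem up to $\varepsilon$. If $s$ is reported and $s'$ is not, then $f(s)>\hat f(s)-\varepsilon/2\ge\hat f(s')-\varepsilon/2>f(s')-\varepsilon$.

## 5 Conclusion

The sample-size guarantee for two-step sampling follows from the cancellation in (2), the product formula (4) and Markov's inequality. The argument keeps the estimator and constants of Lei, Chu and Wang and treats rare and frequent patterns alike. It also shows that the sample size can be bounded through the size of the transactions, however many items the graph contains.
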